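# Peak-Constrained Network Control with Deadlines: Guarantees Independent of Route Length for Divisible Traffic from Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time services need their data delivered by a deadline, over links whose capacity is enforced in every time slot. Cai, Llorca, Tulino and Molisch described the supportable demands by a linear program (LP) for the case where capacity is enforced only on average. The best known transfer of such an LP to per-slot capacities, due to Tsanikidis and Ghaderi, requires a capacity that grows with the route length. We remove this dependence. Suppose that traffic is divisible and comes from independent streams of known rates, each bringing at most $b$ units per slot. Suppose also that there are $K$ commodities, each with one destination and one aggregate reliability level. If every link has capacity at least $6000\,Kb\,\varepsilon^{-2}\ln(18/\varepsilon)$, an online policy attains a fraction $1-\varepsilon$ of any LP-feasible reliability levels, with the same deadlines and at no greater cost. This holds for every topology and all lifetimes. Capacity of order $Kb/\varepsilon^2$ is necessary in the worst case, and this order suffices when lifetimes equal hop distances. For indivisible packets, the route length enters our requirement only through an additive term that does not involve $K$ or $b$.

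## I. Introduction

Industrial control loops, remote driving and interactive media have little use for late data. An operator who carries such services must therefore know which demands can be delivered on time, with what reliability, and at what cost.

Cai, Llorca, Tulino and Molisch [1] studied this question using queues indexed by remaining lifetime. Their Theorem 1 describes the stability region by an LP, provided that link capacities constrain only long-run average flows. In the problem they set out to solve, however, capacities apply in every slot. For that *peak-constrained* problem, they observe that the region depends on the whole arrival distribution, and they evaluate an algorithm numerically.

A packet on a long route passes many links that might overflow, which suggests that the LP becomes less accurate as routes grow. We ask two questions:

- *How much capacity makes the LP accurate under peak constraints?*
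- *Must this capacity grow with the route length or the network size?*

### A. Related Work

Singh and Kumar [2] solved an average-constrained version of the problem. They showed that truncating the solution is asymptotically optimal when the capacities and arrival rates of a fixed network are scaled up together.

The closest result, and to our knowledge the best for finite capacities, is that of Tsanikidis and Ghaderi [3]. Their policy forwards packets independently according to an LP solution. It is a $(1-3\varepsilon)$-approximation if the minimum capacity satisfies

$$C_{\min}\ge 2\Big(\frac{1+\varepsilon}{\varepsilon}\Big)^2\log\frac L\varepsilon, \tag{1}$$

where $L$ bounds the route length. For dependent packets, (1) is multiplied by the degree of dependence, which is of order $b$ for bursts of $b$ packets. Their result allows indivisible packets and any number of destinations and weights. For adversarial arrivals on general topologies, the achievable fraction decreases with the route length [4].

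Dimension-free guarantees of the form $1-O(\sqrt{\log k/k})$ are known for online selection in $k$-fold matroid unions [5]. That problem has no deadlines or hop-by-hop decisions, and we do not use its results.

We borrow several ideas. Unique shortest paths form set systems of low complexity [6]. Letting an item take the place of a neighbor in sorted order recalls linear grouping in bin packing [7]. We also use second-moment arguments in the manner of Kingman [8], bracketing [9], and randomized rounding [10].

### B. Contributions

Items 1–3 concern divisible traffic, as in the real-valued flow model of [1]. All items assume independent streams of known rates, bounded by $b$ per slot, and $K$ commodities. Theorem 1 of [1] is stated for $K=1$.

1. We extend the LP characterization to peak constraints, up to a factor $1-\varepsilon$ in reliability, at capacity $O(Kb\,\varepsilon^{-2}\log(1/\varepsilon))$. Capacity $Kb$ already gives a constant factor. Neither statement depends on the lifetimes, the topology or the number of sources (Theorem 1).
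2. We show that capacity $\Omega(Kb/\varepsilon^2)$ is necessary in the worst case (Theorem 2).
3. If lifetimes exceed hop distances by at most $\Delta$, capacity $2K(\Delta+1)b/\varepsilon^2$ suffices (Proposition 1). For $\Delta=0$ this is optimal up to a constant.
4. For indivisible packets, capacity $O\big((Kb\log(1/\varepsilon)+\log L)/\varepsilon^2\big)$ suffices (Corollary 1). The requirement in [3] is $O(b\log(L/\varepsilon)/\varepsilon^2)$.

For fixed $K$, the first requirement is never larger in order than (1), and it stays bounded as $L\to\infty$. Its constant is much larger, so this gain is asymptotic. Proposition 1 also gives a numerical gain when $K(\Delta+1)$ is small.

Sections II and III set up the problem. Section IV states the results, and Section V constructs the policy. Sections VI and VII contain extensions and conclusions. The longer proofs are in the appendices.

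**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $C_e$, $C_{\min}$ | Capacity of link $e$, smallest capacity |
| $K$, $L$, $b$ | Number of commodities, largest lifetime, burst bound |
| $\kappa=C_{\min}/(Kb)$ | Normalized capacity |
| $\gamma_k$, $\Lambda_1$ | Reliability level, LP region |
| $a_p$, $\lambda_p$, $\xi_p$ | Arrival, mass and fluctuation of trip $p$ |
| $w_{pq}$, $s_p$, $U_p$ | Transfer weight, raw fraction, buffer level |

## II. System Model

### A. Network Model

The network is a finite directed graph $(\mathcal V,\mathcal E)$, operated in slots $t=0,1,\dots$. Link $e$ carries at most $C_e>0$ units per slot. The operational cost is a linear function of the link flows with nonnegative coefficients. Commodity $k\in\{1,\dots,K\}$ has destination $d_k$. Except in Section VI-A, data can be divided arbitrarily.

### B. Arrival Model

Traffic comes from finitely many *streams*. A stream has a commodity $k$, a source other than $d_k$, an initial lifetime $l\in\{1,\dots,L\}$, and a positive rate. In each slot it brings a random amount in $[0,b]$. These amounts are independent across streams and slots, and identically distributed over time for each stream. Data arriving in slot $t$ with lifetime $l$ may cross one link in each of the slots $t+1,\dots,t+l$.

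Let $a_i^{(k,l)}(t)$ be the total arrival of commodity $k$ and lifetime $l$ at node $i$, and let $\lambda_i^{(k,l)}$ be its mean.

*Remark 1.* One stream per node and lifetime, with $b=A_{\max}$, gives the arrival model of [1] with one added assumption: independence within a slot. Some such assumption is needed. If all streams feeding a fully loaded link are active together with probability $\eta$ and have lifetime 1, the reliability is at most $\eta$, whatever the capacity.

### C. Queuing System

Let $x_e^{(k,l)}(t)$ be the amount of commodity $k$ with lifetime $l$ sent over $e$. The subscripts $i\!\to$ and $\to\! i$ denote sums over the outgoing and incoming links of $i$. An omitted superscript is summed over. For $i\ne d_k$ and $1\le l\le L$, the queues start empty and obey

$$Q_i^{(k,l)}(t+1)=Q_i^{(k,l+1)}(t)-x_{i\to}^{(k,l+1)}(t)+x_{\to i}^{(k,l+1)}(t)+a_i^{(k,l)}(t), \tag{2}$$

where terms with lifetime $L+1$ vanish. Data is consumed on reaching its destination. To *discard* data means to leave it where it is until it expires.

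## III. Problem Formulation

### A. Admissible Policies

A policy knows the rates and the past arrivals of all streams. It is *admissible* if in every slot its flows are nonnegative and satisfy

$$x_e(t)\le C_e,\qquad x_{i\to}^{(k,l)}(t)\le Q_i^{(k,l)}(t).$$

It *attains reliability* $\gamma=(\gamma_1,\dots,\gamma_K)$ if, for every $k$,

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,x^{(k)}_{\to d_k}(t)\ge\gamma_k\|\lambda^{(k)}\|_1 .$$

The left side is the *timely throughput* of commodity $k$.

### B. The Average-Constrained Region

Let $\Lambda_1$ be the set of pairs $(\lambda,\gamma)$ for which there are numbers $x_e^{(k,l)}\ge0$, zero on links leaving $d_k$, such that

$$x^{(k)}_{\to d_k}\ge\gamma_k\|\lambda^{(k)}\|_1,\qquad x_e\le C_e,\qquad x_{i\to}^{(k,\ge l)}\le x_{\to i}^{(k,\ge l+1)}+\lambda_i^{(k,\ge l)} \tag{3}$$

for all $k,e,i,l$. The superscript $\ge l$ denotes a sum over lifetimes. For $K=1$, Theorem 1 of [1] states that $\Lambda_1$ is the stability region under average capacity constraints.

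As in [1], these conditions are necessary under peak constraints. Data that leaves $i$ with lifetime at least $l$ either originated there with lifetime at least $l$, or was sent there with lifetime at least $l+1$. Hence, if an admissible policy attains $\gamma$, every limit point of its time-averaged expected flows satisfies (3).

## IV. The Peak-Constrained Stability Region

Our main result is that (3) is also nearly sufficient. Recall that $\kappa=C_{\min}/(Kb)$.

**Theorem 1.** *In the model of Section II (divisible traffic, independent streams bounded by $b$), let $(\lambda,\gamma)\in\Lambda_1$ and let $x$ satisfy (3). For every $\delta\in(0,1/10]$, some admissible policy attains reliability $\rho\gamma$, where*

$$\rho=\frac{1-6\delta}{1+3\delta+\theta/\kappa},\qquad \theta=\frac{162}{\delta}\ln\frac1\delta. \tag{4}$$

*Its expected flow on each link $e$ is at most $x_e$ in every slot. In particular, $\delta$ can be chosen so that:*

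*(a) $\rho\ge1-\varepsilon$, whenever $0<\varepsilon<1$ and $\kappa\ge6000\,\varepsilon^{-2}\ln(18/\varepsilon)$;*

*(b) $\rho\ge10^{-4}\min\{1,\kappa\}$, for every $\kappa>0$.*

*Proof:* See Section V-E. ∎

The relative loss is thus $O(\sqrt{\log\kappa/\kappa})$ as $\kappa\to\infty$, uniformly over networks and lifetimes. If $x$ is a least-cost solution of (3), the policy costs no more than any admissible policy that attains $\gamma$.

**Theorem 2.** *For all positive integers $K,\kappa$ and every $b>0$, there is an instance of the model of Section II with the following properties. All capacities equal $\kappa Kb$, all lifetimes equal the hop distance to the destination, and $(\lambda,\mathbf 1)\in\Lambda_1$. Yet every admissible policy loses at least a fraction $1/(8\sqrt\kappa)$ of the total traffic, even if it is told the future arrivals.*

*Proof:* See Appendix D. ∎

**Proposition 1.** *In the setting of Theorem 1, suppose that each stream's lifetime exceeds its hop distance to the destination by at most $\Delta\ge0$. Then the conclusion holds with (4) replaced by $\rho=1-\sqrt{2(\Delta+1)/\kappa}$.*

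*Proof:* See Appendix E. ∎

For $\Delta=0$ and integer $\kappa$, the worst-case loss therefore lies between $1/(8\sqrt\kappa)$ and $\sqrt{2/\kappa}$.

## V. Solution to the Peak-Constrained Network

Data bound for a common destination can always take the route of other data that will get there no later. We use this freedom to pass the fluctuation of each arrival, in small shares, to many other routes, where the shares average out. When this cannot be done cheaply on a link, the traffic there falls into a few groups. We can bound the fluctuations of those groups along an entire route, without a union bound over its hops.

In Sections V-A to V-D we treat one commodity and drop the index $k$.

### A. Consistent Routings

A *routing* $\pi$ either rejects a stream or assigns it one simple path to $d$ whose hop count is at most the stream's lifetime. Let $R(\pi)$ be the total rate of the accepted streams, and $z_e(\pi)$ the total rate of those using $e$.

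A routing is *consistent* if any two of its paths that lead from a node $u$ to a node $v$ in the same number of hops do so along the same links.

**Lemma 1.** *If $x$ satisfies (3), there are consistent routings $\pi_j$ and weights $\alpha_j\ge0$ with $\sum_j\alpha_j=1$ such that*

$$\sum_j\alpha_jR(\pi_j)\ge x_{\to d},\qquad \sum_j\alpha_jz_e(\pi_j)\le x_e\quad\text{for all }e.$$

*Proof:* See Appendix A. ∎

Fix a consistent routing, with rate $R$ and loads $z_e$, and choose units in which $b=1$. Set

$$m=\delta^{-2},\qquad D=2\delta^{-5},\qquad \tau=18\ln(1/\delta)>41,\qquad \psi(v)=\sqrt{2\tau v}+2\tau .$$

### B. Trips

A *trip* $p$ is a pair consisting of an accepted stream and an arrival slot $t$. It crosses the $j$th link of the stream's path in slot $t+j$, whether or not any data arrived. Its arrival is $a_p\in[0,1]$, its *mass* is $\lambda_p=\mathbb Ea_p$, and its *fluctuation* is $\xi_p=a_p-\lambda_p$. Note that $\operatorname{Var}a_p\le\lambda_p\le1$. We write $\lambda(S)$ for the total mass of a set $S$ of trips.

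Two facts follow from the definitions:

- **(F1)** The trips crossing $e$ in a given slot have total mass at most $z_e$.
- **(F2)** The slots in which two given trips cross the same link form an interval. Indeed, between two such slots both trips make the same number of hops, so consistency applies.

Order all trips by *decreasing* slot of their last hop, breaking ties by a fixed rule. Words such as "first" and "after" refer to this order. Data will move only from a trip to one that comes after it, at a node where both are present. Hence all data that is not discarded arrives on time.

We maintain weights $w_{pq}\in[0,\lambda_q/m]$, which start at zero and never decrease. The weight $w_{pq}$ is the share of $\xi_p$ that has been passed to $q$. The *raw fraction*

$$s_p=1-\sum_q w_{pq}$$

is kept nonnegative, and $p$ is *active* while $s_p>0$. We say that $p$ *saturates* $q$ if $w_{pq}=\lambda_q/m$. Since $s_p\ge0$, we have:

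- **(F3)** The trips saturated by any one trip have total mass at most $m$.

Each trip has a *raw* and a *smooth* compartment, which hold exactly

$$s_pa_p\qquad\text{and}\qquad(1-s_p+\delta)\lambda_p+U_p \tag{5}$$

units, respectively. The *buffer level* $U_p\in[-\delta\lambda_p,\delta\lambda_p]$ starts at zero. Part of the contents may be *dummy* data, which is a bookkeeping device and is neither transmitted nor counted as throughput. Initially the raw compartment holds the real arrival and the smooth compartment holds dummy data.

### C. Cells

Consider a link and a slot. Number the active trips about to cross the link $1,\dots,n$, in order. Let $r(p)$ be the first of them after $p$ that $p$ does not saturate, with $r(p)=n+1$ if there is none.

Call an interval $J=\{u,\dots,v-1\}$ *certified* if at least one of the following holds:

- **(C1)** $r(p)\ge v$ for every $p\in J$;
- **(C2)** the trips $p<u$ with $r(p)\ge v$ have total mass at least 1.

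Singletons satisfy (C1). Put $u_1=1$, and let $J_i=\{u_i,\dots,u_{i+1}-1\}$ be the longest certified interval starting at $u_i$. This partitions the list into *cells* $J_1,\dots,J_\nu$. For $i\le\nu-2$, define the *donors* of $J_i$ and their mass by

$$B_i=\{p\in J_i:\ r(p)\le u_{i+2}\},\qquad \mu_i=\lambda(B_i).$$

Since $u_{i+2}\le n$, each donor $p$ has a *receiver* $r(p)$ in the list.

**Lemma 2.** *Every cell has mass at most $m+1$. For $i\le\nu-2$, the set $B_i$ is nonempty and $\lambda(J_i)<\mu_i+1$.*

*Proof:* Under (C1), the first trip of the cell saturates all the others. Under (C2), some trip saturates the whole cell. The mass bound now follows from (F3).

The interval $J_i\cup\{u_{i+1}\}$ violates (C1), so it contains a trip $p$ with $p<r(p)\le u_{i+1}$. This trip lies in $B_i$. The interval $J_{i+1}\cup\{u_{i+2}\}$ violates (C2), so $\lambda(J_i\setminus B_i)<1$. ∎

For $i\le\nu-2$, put

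$$\beta_i=\min\{\mu_i,\psi(\mu_i)\},\qquad g_i=\mu_i/\beta_i\ge1,\qquad\text{and let}\quad G=\sum_{i\le\nu-2}g_i .$$

### D. Transfer Rounds

A *round* gives each donor $p\in B_i$ the dose $\phi_p=f/\beta_i$, and gives all other trips dose zero. For each donor it increases $w_{p,r(p)}$ by $\phi_p$. Here $f>0$ is the largest number that preserves the constraints $w_{pq}\le\lambda_q/m$ and $s_p\ge0$. A round therefore saturates a new pair or deactivates a trip, and

$$\sum_p\lambda_p\phi_p=fG. \tag{6}$$

The buffer of trip $q$ receives the increment

$$Z_q=\sum_{p:\,r(p)=q}\phi_p\xi_p.$$

Its new level $U_q'$ is the point of $[-\delta\lambda_q,\delta\lambda_q]$ nearest to $U_q+Z_q$. Let $O_q^+$ and $O_q^-$ be the positive and negative parts of $U_q+Z_q-U_q'$.

To restore the sizes (5), define

$$\Phi(j)=\sum_{p:\ p\le j<r(p)}\phi_p\xi_p,\qquad F=\max_{0\le j\le n}\big(-\Phi(j)\big)\ge0 .$$

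A *carrier* starts with $F$ units of dummy data and visits $j=1,\dots,n$ in turn. At trip $j$ it acts as follows:

1. It collects $\phi_ja_j$ units from the raw compartment, the entire smooth compartment, and $O_j^-$ units of new dummy data.
2. It discards $O_j^+$ units and refills the smooth compartment to its new size.

Its net gain at $j$ is

$$\phi_ja_j+O_j^--O_j^+-(\phi_j\lambda_j+U_j'-U_j)=\phi_j\xi_j-Z_j .$$

After visiting $j$, the carrier thus holds $F+\Phi(j)\ge0$ units, so every step is feasible. Since $\Phi(n)=0$, it ends with $F$ units, which are discarded. The round takes place at the tail of the link and moves data only forward in the order.

> **Algorithm 1** (for each slot and each link $e$)
>
> 1. Form the cells of the active trips about to cross $e$.
> 2. While $G\ge1/\delta$, perform a round and form the cells again. Call the resulting cells *final*.
> 3. For each final cell $J$ with $\sum_{p\in J}s_p\xi_p>\psi(\lambda(J))+1$, discard the real data in its raw compartments and replace it by dummy data.
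> 4. Transmit the real data of all trips crossing $e$.

Step 2 ends after at most $n^2+n$ rounds. The algorithm is causal, because a trip's arrival is known before its first hop.

*Remark 2.* The weights, doses and cells depend only on the rates and the routing. They are deterministic quantities in the analysis.

### E. Performance Analysis

**Proposition 2.** *For a consistent routing and $b=1$, Algorithm 1 has timely throughput at least $(1-6\delta)R$. In every slot, its flow on $e$ is at most $(1+3\delta)z_e+\theta$, and the expectation of this flow is at most $(1+2\delta)z_e$.*

*Proof:* See Appendices B and C. ∎

*Proof of Theorem 1:* Let $\eta=1/(1+3\delta+\theta/\kappa)$, and apply Lemma 1 to each commodity. For each routing $\pi_j$ obtained, run Algorithm 1 on the arrivals divided by $b$, and multiply all amounts by $\eta\alpha_jb$. This copy uses at most a share $\eta\alpha_j$ of each arrival, so the copies can run side by side.

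By Proposition 2 and $Kb\le C_e/\kappa$, the total flow on $e$ is at most

$$\eta\big((1+3\delta)x_e+Kb\theta\big)\le C_e .$$

Its expectation is at most $\eta(1+2\delta)x_e\le x_e$. The timely throughput of commodity $k$ is at least $\eta(1-6\delta)x^{(k)}_{\to d_k}$, which gives (4).

For (a), take $\delta=\varepsilon/18$. Then

$$\rho\ge1-9\delta-\frac\theta\kappa=1-\frac\varepsilon2-\frac{2916\ln(18/\varepsilon)}{\varepsilon\kappa}\ge1-\varepsilon.$$

For (b), take $\delta=1/10$, which gives $\rho\ge0.4/(1.3+3731/\kappa)$. ∎

## VI. Extensions

### A. Indivisible Packets

**Corollary 1.** *Suppose that the independent streams bring whole packets, at most $b$ per stream and slot, and that packets cannot be split. Let $x$ satisfy (3), let $0<\varepsilon<1/3$, and assume*

$$C_{\min}\ge\varepsilon^{-2}\max\{6000\,Kb\ln(18/\varepsilon),\ 8\ln(L/\varepsilon)\}.$$

*Then a randomized admissible policy attains reliability $(1-3\varepsilon)\gamma$, with expected flow at most $x_e$ on each link.*

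*Proof:* Simulate the policy of Theorem 1(a), obtaining flows $x(t)$ and queues $Q(t)$. Admit each packet with probability $1-\varepsilon$. An admitted packet in queue $(i,k,l)$ tentatively takes the outgoing link $e$ with probability $x_e^{(k,l)}(t)/Q_i^{(k,l)}(t)$, and otherwise waits.

Condition on all arrivals. The tentative trajectories are then independent. By induction on (2), the expected number of packets on $e$ in slot $t$ is $(1-\varepsilon)x_e(t)\le(1-\varepsilon)C_e$.

Each packet follows its tentative trajectory. It is discarded if it is about to cross a link $e$ that more than $C_e$ tentative trajectories use in that slot. This requires more than $C_e-1\ge(1-\varepsilon/2)C_e$ other packets. By Bernstein's inequality, stated as (7) below, this has probability at most $e^{-\varepsilon^2C_e/8}\le\varepsilon/L$.

A trajectory has at most $L$ hops, so the reliability is at least $(1-\varepsilon)^3\gamma$. ∎

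### B. Poisson Arrivals

A Poisson source of rate $\lambda$ can be split at random into $n$ independent Poisson streams. Keeping at most one packet per stream and slot loses a fraction of at most $\lambda/(2n)$. Thin the streams further so that all sources lose the same fraction, and scale $x$ accordingly.

Theorem 1, Proposition 1 and Corollary 1 then apply to independent Poisson sources with $b=1$, up to an arbitrarily small additional loss.

## VII. Conclusions

For divisible traffic from independent bounded streams, the accuracy of the LP of [1] under peak constraints is controlled by $\kappa=C_{\min}/(Kb)$, whatever the topology and the lifetimes. The worst-case loss is $O(\sqrt{\log\kappa/\kappa})$ and $\Omega(1/\sqrt\kappa)$.

We have closed this gap when lifetimes exceed hop distances by a bounded amount, but not in general. We have not treated unknown rates, or service functions that change the size of a flow.

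## Appendix A: Proof of Lemma 1

### A. A Random Forest

Form an acyclic graph on the states $(i,l)$. States with $i=d$ or $l=0$ are terminal. Every other state has the following arcs:

- for each link $e=(i,j)$, a transmission arc to $(j,l-1)$ with flow $x_e^{(l)}$;
- a waiting arc to $(i,l-1)$ with flow $\omega_i^{(l)}=x_{\to i}^{(\ge l+1)}+\lambda_i^{(\ge l)}-x_{i\to}^{(\ge l)}$, which is nonnegative by (3).

With $\omega_i^{(L+1)}=0$, flow is conserved at each nonterminal state:

$$\lambda_i^{(l)}+x_{\to i}^{(l+1)}+\omega_i^{(l+1)}=x_{i\to}^{(l)}+\omega_i^{(l)}.$$

Let each state with positive outflow independently select one outgoing arc, with probability proportional to its flow. Each stream follows the selected arcs from its initial state. By downward induction on $l$, the expected rate on every arc equals its flow.

Reject the streams that do not reach $d$, and delete waits and cycles from the remaining routes. This gives a random routing $\tilde\pi$ with $\mathbb ER(\tilde\pi)=x_{\to d}$ and $\mathbb Ez_e(\tilde\pi)\le x_e$.

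### B. Consistency

Suppose that the lemma fails. By strict separation, there are prices $y_e\ge0$ and $y_0\ge0$ such that

$$\sum_ey_ex_e-y_0x_{\to d}<V(\pi):=\sum_ey_ez_e(\pi)-y_0R(\pi)$$

for every consistent $\pi$. These are finitely many strict inequalities. We may therefore perturb the prices so that they are positive and distinct sets of links have distinct total prices.

Let $\pi^*$ give each stream its cheapest path among those allowed by its lifetime. The stream is rejected if there is no such path of price below $y_0$. Then $\pi^*$ minimizes $V$ over all routings, so

$$V(\pi^*)\le\mathbb EV(\tilde\pi)\le\sum_ey_ex_e-y_0x_{\to d}.$$

It remains to show that $\pi^*$ is consistent, which will be a contradiction. Suppose that two of its paths contain different $u$–$v$ subpaths with equal hop counts. These subpaths have different link sets, and hence different prices. Replacing the more expensive one by the other gives a cheaper walk with the same hop count. Deleting cycles gives a cheaper allowed path, which is impossible. ∎

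## Appendix B: A Uniform Deviation Bound

We use Bernstein's inequality [9]. If the $X_i$ are independent and centered, with $|X_i|\le1$ and $\sum_i\operatorname{Var}X_i\le v$, then for $y>0$,

$$\Pr\Big\{\sum_iX_i\ge y\Big\}\le\exp\Big(-\frac{y^2}{2(v+y/3)}\Big). \tag{7}$$

For $y=\sqrt{2\tau v}+2\tau/3$, the right side is at most $e^{-\tau}=\delta^{18}$.

**Lemma 3.** *Let $S$ be a finite ordered set of trips with $\lambda(S)\le D$. Let $c_1,\dots,c_N:S\to[0,1]$ be deterministic, and suppose that for each $p$ the sequence $c_t(p)$ is first nondecreasing and then nonincreasing in $t$. With probability at least $1-\delta$, simultaneously for all $t$ and all intervals $I$ of $S$,*

$$\Big|\sum_{p\in I}c_t(p)\xi_p\Big|\le\psi\Big(\sum_{p\in I}c_t(p)\lambda_p\Big).$$

The bound does not depend on $N$ or on the number of trips in $S$.

*Proof:* The cumulative variation $\sum_{t'<t}\sum_p\lambda_p|c_{t'+1}(p)-c_{t'}(p)|$ lies in $[0,2D]$. Group the times $t$ by its integer part. There are at most $2D+1$ groups. The pointwise maximum $c^{\max}$ and minimum $c^{\min}$ over a group satisfy

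$$\sum_p\lambda_p\big(c^{\max}(p)-c^{\min}(p)\big)<1.$$

Similarly, group the trips into blocks by the integer part of the mass preceding them in $S$. There are at most $D+1$ blocks, each of mass less than 2.

Given $t$ and $I$, use the group containing $t$ to define two functions. Let $\hat c$ equal $c^{\max}$ on the blocks meeting $I$, and zero elsewhere. Let $\check c$ equal $c^{\min}$ on the blocks contained in $I$, and zero elsewhere. At most two blocks meet $I$ without being contained in it, so

$$\check c\le c_t\mathbf 1_I\le\hat c,\qquad\sum_p\lambda_p\big(\hat c(p)-\check c(p)\big)\le5 .$$

Since $a_p\ge0$, it follows that

$$\sum_p\check c(p)\xi_p-5\ \le\ \sum_{p\in I}c_t(p)\xi_p\ \le\ \sum_p\hat c(p)\xi_p+5 .$$

In total there are at most $2(2D+1)(D+1)^2\le6D^3$ nonzero functions $\hat c$ and $\check c$. Apply (7) to the upper tail for each $\hat c$, with variance bound $\sum_p\hat c(p)\lambda_p$, and likewise to the lower tail for each $\check c$. The total failure probability is at most $6D^3\delta^{18}=48\delta^3\le\delta$.

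Outside the failure event, with $v=\sum_{p\in I}c_t(p)\lambda_p$, the absolute value in the lemma is at most

$$\sqrt{2\tau(v+5)}+2\tau/3+5\le\psi(v),$$

because $\sqrt{10\tau}\le\tau$ and $5\le\tau/3$. ∎

## Appendix C: Proof of Proposition 2

### A. Link Flows

By (5), a trip holds at most $s_pa_p+(1-s_p+2\delta)\lambda_p$ units. Together with (F1), this gives the bound on the expected flow.

After Step 3, the raw compartments of a final cell $J$ hold at most $\sum_{p\in J}s_p\lambda_p+\psi(\lambda(J))+1$ units of real data. Inactive trips have empty raw compartments. The flow on $e$ is therefore at most

$$(1+2\delta)z_e+\sum_{i=1}^\nu\big(\psi(\lambda(J_i))+1\big). \tag{8}$$

For $i\le\nu-2$, put $y=\sqrt{2\mu_i/\tau}$. Then

$$g_i\ge\frac{\mu_i}{\psi(\mu_i)}=\frac{y^2}{2(y+2)}\ge\frac{y-2}2 .$$

Using Lemma 2, $\sqrt{2\tau}+1\le\tau$ and $g_i\ge1$, we obtain

$$\psi(\lambda(J_i))+1\le\tau(y+3)\le\tau(2g_i+5)\le7\tau g_i .$$

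The final cells have $G<1/\delta$, so these terms sum to at most $7\tau/\delta$.

At most two cells remain. By (F1) and the inequality $\sqrt{2\tau v}\le\delta v+\tau/(2\delta)$, they contribute at most

$$\delta z_e+\tau/\delta+4\tau+2\le\delta z_e+2\tau/\delta .$$

Hence (8) is at most $(1+3\delta)z_e+9\tau/\delta=(1+3\delta)z_e+\theta$.

### B. Data Discarded at the End of a Round

From now on, consider only slots up to $T$. The trips involved have arrival slots $0,\dots,T-1$, so their total mass is $X=RT$. We count all discards as if they were real data.

Fix a round. Write $\Phi=\sum_i\Phi_i$, where

$$\Phi_i(j)=\frac f{\beta_i}\sum_{p\in B_i}\mathbf 1\{p\le j<r(p)\}\,\xi_p .$$

This term vanishes unless $u_i\le j<u_{i+2}$. At each $j$, at most two terms are therefore nonzero.

Since $\xi_p\ge-\lambda_p$, we always have $\Phi_i\ge-f\mu_i/\beta_i=-fg_i$. Lemma 3 applies to $S=B_i$ and $c_j(p)=\mathbf 1\{p\le j<r(p)\}$, because $\mu_i\le m+1\le D$. Outside an event $E_i$ of probability at most $\delta$, it gives $\Phi_i\ge-f\psi(\mu_i)/\beta_i$ at every $j$. The two bounds together give $\Phi_i\ge-f$ outside $E_i$. Consequently,

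$$F\le2f+\sum_ifg_i\mathbf 1_{E_i},\qquad\mathbb EF\le2f+\delta fG\le3\delta fG,$$

where the last step uses $G\ge1/\delta$.

The doses of any one trip sum to at most 1. By (6), the sum of $fG$ over all rounds is then at most $X$. These discards have total expectation at most $3\delta X$.

### C. Buffer Overflows

Projection onto an interval is 1-Lipschitz. By induction over the rounds, $U_q$ is therefore a function of the arrivals that is $w_{pq}$-Lipschitz in $a_p$, for every $p$.

For a $w$-Lipschitz function $h$ and an independent copy $a'$ of $a$,

$$\operatorname{Cov}(h(a),a)=\tfrac12\mathbb E\big[(h(a)-h(a'))(a-a')\big]\le w\operatorname{Var}a .$$

Conditioning on the other arrivals gives $\mathbb E[U_q\xi_p]\le w_{pq}\lambda_p$.

In each round, $(U_q')^2+2\delta\lambda_qO_q^+\le(U_q+Z_q)^2$. With $w$ denoting the weights before the round, it follows that

$$\mathbb E(U_q')^2+2\delta\lambda_q\,\mathbb EO_q^+\le\mathbb EU_q^2+\sum_{p:\,r(p)=q}\big((w_{pq}+\phi_p)^2-w_{pq}^2\big)\lambda_p .$$

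Sum over the rounds, and now let $w$ denote the weights after slot $T$. Then

$$2\delta\lambda_q\sum_{\text{rounds}}\mathbb EO_q^+\le\sum_pw_{pq}^2\lambda_p\le\frac{\lambda_q}m\sum_pw_{pq}\lambda_p .$$

Divide by $2\delta\lambda_q$ and sum over $q$, using $\sum_qw_{pq}\le1$. The expected total overflow is at most $X/(2\delta m)=\delta X/2$.

### D. Data Discarded in Step 3

For a trip $q$, let $S_q$ be the set of other trips that share a final cell with $q$ in some slot up to $T$. This set is deterministic. We first show that its mass is small for most $q$.

Let $n_q$ be the mass of the trips that saturate $q$ after slot $T$. By (F3), $\sum_q\lambda_qn_q\le mX$. Consider $q'\in S_q$.

- If the shared cell satisfies (C1), one of $q,q'$ saturates the other. Such trips $q'$ have total mass at most $m+n_q$.
- If it satisfies (C2), the trips that saturate both $q$ and $q'$ have mass at least 1. Multiply this inequality by $\lambda_{q'}$ and sum over $q'$. By (F3), such trips $q'$ have total mass at most $mn_q$.

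Therefore

$$\sum_q\lambda_q\,\lambda(S_q)\le(2m+m^2)X\le2m^2X=\delta DX .$$

The trips with $\lambda(S_q)>D$ thus have total mass at most $\delta X$. No real data enters a raw compartment after the arrival, so a trip $q$ loses at most $a_q$ over all executions of Step 3. The expected loss from these trips is at most $\delta X$.

Now suppose that $\lambda(S_q)\le D$. For each slot $t\le T$ in which $q$ travels, and each $p\in S_q$, define $c_t(p)$ as follows. If $p$ and $q$ cross the same link in slot $t$, it is the value of $s_p$ after Step 2 of that slot. Otherwise it is zero. By (F2), and because $s_p$ never increases, Lemma 3 applies to $S_q$ and these functions.

Suppose that Step 3 discards the cell $J\ni q$ in slot $t$. Since $s_q\xi_q\le1$,

$$\sum_{p\in J\setminus\{q\}}s_p\xi_p>\psi(\lambda(J)).$$

Let $I$ be the interval of $S_q$ spanned by $J\setminus\{q\}$. A cell is an interval of the active trips on its link, so the members of $I$ with $c_t(p)>0$ are exactly those of $J\setminus\{q\}$. The conclusion of Lemma 3 therefore fails.

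That failure has probability at most $\delta$. It is independent of $a_q$, because $q\notin S_q$. The expected loss of $q$ is thus at most $\delta\lambda_q$. In total, Step 3 discards at most $2\delta X$ in expectation.

### E. Timely Throughput

The three kinds of discards have total expectation at most $(3+\tfrac12+2)\delta X\le6\delta RT$. Accepted data that arrives by slot $T-L$ has, by slot $T$, been either delivered on time or discarded. The expected amount delivered is therefore at least $R(T-L)-6\delta RT$. Divide by $T$ and let $T\to\infty$. ∎

## Appendix D: Proof of Theorem 2

### A. Construction

By scaling, take $b=1$. Put $n=4^{K+1}\kappa$. For each point $v\in\{1,\dots,n\}^K$, create a *point link* $v^{\rm in}\to v^{\rm out}$. For each $k$, add one more link from $v^{\rm out}$. It leads to $(v+\mathbf e_k)^{\rm in}$ if $v_k<n$, where $\mathbf e_k$ is the $k$th unit vector, and to $d_k$ if $v_k=n$. All capacities equal $K\kappa$.

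At each node $v^{\rm in}$ with $v_k=1$, place $2\kappa$ Bernoulli$(1/2)$ streams of commodity $k$ with lifetime $2n$. Their only timely route follows the grid line in direction $k$ without waiting, and it has exactly $2n$ hops. Each line has rate $\kappa$ and each point lies on $K$ lines. Hence $(\lambda,\mathbf 1)\in\Lambda_1$.

Consider the batch that arrives in slot $t$ on the line through $v$ in direction $k$. Give it the *phase* $t-2\sum_{j\ne k}v_j$. A batch of phase $\sigma$ can cross the point link of $v$ only in slot $\sigma+2\sum_jv_j-1$. For each $\sigma\ge0$, every line has one batch of phase $\sigma$, and the $K$ such batches through a point need its link in the same slot. It suffices to bound the loss within one phase.

### B. Loss within a Phase

Let $N_\ell\sim\mathrm{Bin}(2\kappa,1/2)$ be the size of the batch on line $\ell$, and let $Y_\ell\in[0,2\kappa]$ be the amount that is not delivered. Call $\ell$ *high* if $N_\ell>\kappa$. This has probability $\bar p\in[1/4,1/2]$. Moreover,

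$$\mathbb E(N_\ell-\kappa)^+=\frac\kappa2\binom{2\kappa}\kappa4^{-\kappa}\ge\frac{\sqrt\kappa}4 .$$

The capacity of the point link of $v$ forces

$$\sum_{\ell\ni v}Y_\ell\ge\sum_{\ell\ni v}(N_\ell-\kappa).$$

Call a point *critical* if all its lines are high. Let $W_\ell$ be the number of critical points on $\ell$, divided by $n\bar p^{K-1}$. Summing the last inequality over the critical points gives $\sum_\ell W_\ell Y_\ell\ge\sum_\ell W_\ell(N_\ell-\kappa)$. Hence

$$\sum_\ell Y_\ell\ge\sum_\ell\Big(W_\ell(N_\ell-\kappa)-2\kappa(W_\ell-1)^+\Big). \tag{9}$$

If $\ell$ is not high, then $W_\ell=0$. Given any high value of $N_\ell$, the number of critical points on $\ell$ is $\mathrm{Bin}(n,\bar p^{K-1})$, because the lines crossing $\ell$ are all distinct. Conditionally, $W_\ell$ then has mean 1 and variance at most $1/(n\bar p^{K-1})\le1/(16\kappa)$. The conditional mean of $(W_\ell-1)^+$ is half that of $|W_\ell-1|$, so it is at most $1/(8\sqrt\kappa)$.

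Each summand on the right of (9) therefore has expectation at least

$$\frac{\sqrt\kappa}4-\frac{2\kappa\bar p}{8\sqrt\kappa}\ge\frac{\sqrt\kappa}8 .$$

The mean batch size is $\kappa$, so the fraction lost is at least $1/(8\sqrt\kappa)$. Causality was not used. ∎

## Appendix E: Proof of Proposition 1

Fix a commodity and a realization of the forest in Appendix A. Reject the streams that do not reach $d$, and let the others follow the selected arcs, including waiting arcs. Fix $h>0$. On a transmission arc with accepted rate $z>0$, send at most $z+h$ units per slot and discard the excess.

The amount $A$ offered to this arc in a slot has mean at most $z$. Put $A'=\min\{A,z+h\}$ and $O=A-A'$. Then $\operatorname{Cov}(A',O)=(z+h-\mathbb EA')\,\mathbb EO\ge h\,\mathbb EO$, and so

$$\operatorname{Var}A\ge\operatorname{Var}A'+2h\,\mathbb EO. \tag{10}$$

Data with a given deadline travels in a finite forest whose branches merge but never split. Amounts that merge are functions of disjoint sets of arrivals, so their variances add. Summing (10) over the forest bounds the expected discard by $1/(2h)$ times the total variance of the accepted arrivals. Each arrival has variance at most $b$ times its mean. The fraction discarded is thus at most $b/(2h)$.

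Along any arc, the quantity $l-\operatorname{dist}(i,d)$ does not increase. It starts at $\Delta$ or less, and it is nonnegative on any route that reaches $d$. Each commodity therefore uses a given link with at most $\Delta+1$ lifetimes.

Run all realizations side by side, with shares equal to their probabilities, and do so for every commodity. The flow on $e$ is at most $x_e+K(\Delta+1)h$, and its mean is at most $x_e$. Dividing all amounts by $1+K(\Delta+1)h/C_{\min}$ makes the policy admissible. The total fraction lost is at most

$$\frac b{2h}+\frac{K(\Delta+1)h}{C_{\min}} .$$

For $h=\sqrt{bC_{\min}/(2K(\Delta+1))}$, this equals $\sqrt{2(\Delta+1)/\kappa}$. ∎
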